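# Averaging Along Level Sets with LCal: Optimal Full Calibration for Multi-Class Kernel Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier is fully calibrated when its whole prediction vector can be read as the conditional distribution of the label. For $\alpha$-Hölder class densities on a $d$-dimensional embedding, Lin, Trivedi and Sun proved that their kernel classifier KCal has uniform calibration error $O((\log n/n)^{\alpha/(2\alpha+d)})$. This is also the rate at which the class probabilities can be estimated. We determine how much faster calibration can be. Our method, LCal, averages an undersmoothed kernel along the level sets of a pilot classifier. With $K$ classes, it raises the exponent to
$$\frac{\alpha+\frac12\,(d-\alpha(K-1))_+}{2\alpha+d},$$
while keeping KCal's accuracy rate outside an arbitrarily small fixed fraction of inputs. More generally, we find the minimax calibration error at every coarser accuracy, for all $\alpha$, $d$ and $K$. When $d/\alpha<K-1<d$, a new rate appears that is polynomially better than the guarantees of both kernel smoothing and histogram binning. The upper and lower bounds match up to constants independent of $K$, except for a polylogarithmic gap when $\alpha>1$ and $\alpha(K-1)=d$.

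## 1 Introduction

Deep classifiers are used to support decisions in which several outcomes must be weighed at once, as in a differential diagnosis. Their raw probabilities are often unreliable (Guo et al., 2017), so they are usually corrected on held-out data.

Let $Z\in[0,1]^d$ be the embedding of an input under a trained, frozen network, and let $Y\in[K]$ be its label, with $K\ge2$. Write $\mathbf e_Y$ for the one-hot label, $\Delta$ for the probability simplex, $\mathbf p(z)=\mathbb E[\mathbf e_Y\mid Z=z]$, and $\|\cdot\|$ for the Euclidean norm.

**Definition 1** (Full Calibration Error; cf. Vaicenavicius et al., 2019). For $\mathbf f:[0,1]^d\to\Delta$, let
$$\mathrm{CE}_{\mathbf f}(z)=\big\|\mathbf f(z)-\mathbb E[\mathbf e_Y\mid \mathbf f(Z)=\mathbf f(z)]\big\|,$$
and let $\mathrm{Cal}_a(\mathbf f)$ be its $L^a(P_Z)$ norm, for $a\in\{1,2,\infty\}$.

A constant classifier can have zero calibration error, so a calibration rate is informative only together with an accuracy requirement.

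**Definition 2** (Accuracy). $\mathbf f$ is $(\varepsilon,\gamma)$-accurate if $P_Z\{\|\mathbf f-\mathbf p\|>\varepsilon\}\le\gamma$.

Lin et al. (2023) apply a kernel density classifier, KCal, to the embedding. Their main result, Theorem 3.4, assumes $\alpha$-Hölder class densities bounded away from zero. With high probability, it bounds every coordinate of the calibration error, uniformly in $z$, by
$$(3K+1)\,C\,(\log m/m)^{\alpha/(2\alpha+d)},\tag{1}$$
where $m$ is the size of the rarest class. The proof bounds the calibration error by the estimation error. However, calibration only concerns averages of $\mathbf p$ over level sets of the classifier, and averages can be much easier to estimate than individual values. We measure this advantage exactly.

**Summary of Contributions:**

- We propose LCal, a kernel density classifier whose kernel is averaged over learned level sets.
- We prove a uniform full calibration bound that improves the exponent in (1) whenever $\alpha(K-1)<d$, at KCal's accuracy rate on all but a small fraction of inputs. The factor $3K+1$ and the dependence on the rarest class disappear.
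- We give the rate at every coarser accuracy. It includes a regime in which LCal polynomially improves on both kernel and binning guarantees. No regularity of the level sets is assumed.
- We prove matching lower bounds for all learners. We also show that a polynomial gain over (1) is impossible if calibration and KCal's accuracy must both hold at every input. Relaxing either requirement is enough.

## 2 Related Work

We group earlier work by technique.

**Kernels:** The bound (1) rests on uniform convergence of kernel density estimates (Jiang, 2017). That route cannot give a better exponent, because the exponent is minimax for estimation (Stone, 1982).

**Binning:** Histogram binning (Zadrozny & Elkan, 2001) has distribution-free guarantees in the binary case (Gupta et al., 2020) and for full calibration (Podkopaev & Ramdas, 2021; Gupta & Ramdas, 2022). With $B$ comparably populated bins, its error is of order $\sqrt{B/n}$ up to logarithms. Kumar et al. (2019) reduce the variance by averaging a fitted parametric function over each bin, in place of the labels. LCal uses the same idea with a nonparametric fit.

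**Calibration with accuracy constraints:** Bairaktari & Nguyen (2025) preserve accuracy under weaker multi-class calibration measures. Hu et al. (2026) give optimal online recalibration against a given predictor. Li & Yang (2026) give minimax Brier rates for recalibration and note that their lower bounds do not transfer to calibration error. Tight bounds are known for multicalibration (Collina et al., 2026) and calibrated multiaccuracy (Lu et al., 2026). From the last two we take the strategy of decoding hidden signs from a calibrated predictor that stays near a known baseline. To our knowledge, the optimal calibration rate at a given accuracy over Hölder classes was not known.

**Integrals over level sets:** Averaging an undersmoothed estimate is the principle behind partial means (Newey, 1994). The closest result is that of Chen & Gao (2025), who find minimax rates for an integral over one submanifold, defined by a map with full-rank Jacobian. We must handle all level sets of an unknown and possibly degenerate map, and degeneracy changes the rate.

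**Quantitative Sard theory:** Our geometric lemma adapts the Taylor approximation and semialgebraic sections of Yomdin (1983); see also Yomdin & Comte (2004). Selecting a point of least Jacobian in each fibre is related to the "talweg" of D'Acunto & Kurdyka (2006). Our hard distributions use a finite-depth version of the example of Whitney (1935).

## 3 LCal: Level-Set-Averaged Kernel Calibration

Section 3.1 defines the prediction on a given bin, and Section 3.2 constructs the bins. Section 3.3 states the guarantees. Sections 3.4 and 3.5 cover implementation and comparisons.

### 3.1 Classification with an Averaged Kernel

The calibration set consists of $2n$ i.i.d. copies of $(Z,Y)$, with $n\ge3$, split into halves $\mathcal S_1$ and $\mathcal S_2$. The method uses a smoothness $\alpha>0$ and a constant $M\ge2$, as in Section 3.3. We write $|A|$ for Lebesgue measure.

For $1/b\in\mathbb N$, let $\mathcal Q_b$ be the partition of $[0,1]^d$ into cubes of side $b$. On each cube $Q$, let $(L_{Q,\nu})_\nu$ be the orthonormal Legendre basis of polynomials of total degree less than $\alpha$, extended by zero. The base kernel and its average over a Borel set $A$ are
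$$\phi_b(z,z')=\sum_{Q,\nu}L_{Q,\nu}(z)L_{Q,\nu}(z'),\qquad \phi_{b,A}(z')=\frac1{|A|}\int_A\phi_b(z,z')\,dz.$$
For a weight function $\varphi$, define the truncated kernel density ratio
$$\Psi(\varphi;\mathcal S)=\frac{\frac1n\sum_{(z,y)\in\mathcal S}\varphi(z)\,\mathbf e_y}{\max\{\frac1n\sum_{(z,y)\in\mathcal S}\varphi(z),\ 1/M\}}.$$
Each bin $A$ will have a closed convex target set $\mathcal T_A\subseteq\Delta$. At every $z\in A$, LCal predicts the Euclidean projection
$$\hat{\mathbf p}(z)=\hat{\mathbf p}_A=\mathrm{Proj}_{\mathcal T_A}\Psi(\phi_{b,A};\mathcal S_2).\tag{2}$$
The variance of (2) is governed by the *effective volume*
$$v(A)=\frac{b^d\,|A|}{\max_{Q\in\mathcal Q_b}|A\cap Q|}\ \ge\ |A|.$$
If $|A|=0$, we set $\phi_{b,A}=0$ and $v(A)=0$.

**Remarks:** A thin bin spread evenly over many cubes has $v(A)\gg|A|$. Such a bin can be calibrated well even if it contains no data.

### 3.2 Learning the Bins

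Put $\rho_n=(\log n/n)^{\alpha/(2\alpha+d)}$ and $b_0=1/\lceil\rho_n^{-1/\alpha}\rceil$. The pilot is a KCal-type classifier,
$$\tilde{\mathbf p}(z)=\mathrm{Proj}_\Delta\Psi(\phi_{b_0}(z,\cdot);\mathcal S_1).$$

Fix an accuracy $\varepsilon$ and a threshold $\mu\in[0,1]$. Set aside the reserve $V=\{z:z_1<\mu\}$, and let $U_0=[0,1]^d\setminus V$. For $j=0,\dots,j_*=\lfloor\log_2(2/\varepsilon)\rfloor$, put $t_j=2^j\varepsilon/8$ and do the following.

1. Greedily choose centres in the range of $\tilde{\mathbf p}$, at mutual distances at least $3t_j$, so that the whole range is within $3t_j$ of them.
2. Divide $U_j$ into pieces according to the centre nearest to $\tilde{\mathbf p}(z)$, breaking ties by index.
3. Accept each piece $A$ with $v(A)\ge\mu$ as a bin. Let $\mathcal T_A$ consist of the points of $\Delta$ within $4t_j$ of its centre.
4. Let $U_{j+1}$ be the union of the rejected pieces.

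The last bin is $V\cup U_{j_*+1}$, with target set $\Delta$. When $\mu=0$, every piece is accepted at level $0$.

### 3.3 Theoretical Analysis: Calibration Is Cheaper than Estimation

We state the results here and prove them in the Appendix. Let $\mathcal P$ be the class of laws with arbitrary class proportions $\pi_k$ and class densities $g_k$ on $[0,1]^d$ such that:

- each $g_k$ has $\alpha$-Hölder norm at most $M$ (Appendix A.1);
- the mixture $g=\sum_k\pi_kg_k$ is at least $1/M$.

These are the hypotheses of (1), with the support taken to be a cube and the lower bound imposed only on the mixture. All constants depend only on $(\alpha,d,M)$. The upper bounds hold for every $P\in\mathcal P$.

The first lemma is a standard estimate, arranged to be free of $K$.

**Lemma 3.1.** *There is $C_0\ge1$ such that the event $\mathcal E=\{\sup_z\|\tilde{\mathbf p}(z)-\mathbf p(z)\|\le C_0\rho_n/8\}$ has probability at least $1-1/n$.*

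**Lemma 3.2.** *Fix $A$ with $|A|>0$, and suppose that $\mathcal T_A$ contains $\mathbf p_A=\mathbb E[\mathbf e_Y\mid Z\in A]$. Then*
$$\mathbb E\|\hat{\mathbf p}_A-\mathbf p_A\|^2\le C\Big(b^{2\alpha}+\frac1{n\,v(A)}\Big).$$
*Moreover, for $\ell\ge1$, with probability at least $1-2e^{-\ell}$,*
$$\|\hat{\mathbf p}_A-\mathbf p_A\|^2\le C\Big(b^{2\alpha}+\frac{\ell}{n\,v(A)}\Big).$$

Two dimensions determine the rates:
$$s=\min\Big\{K-1,\ \frac d{\min(\alpha,1)}\Big\},\qquad r=\begin{cases}\dfrac{\alpha s-d}{\alpha-1}&\text{if }\alpha s>d,\\[4pt]0&\text{otherwise.}\end{cases}$$
Note that $\alpha s>d$ forces $\alpha>1$, and that $0\le r\le s$. Define
$$N(t,b)=t^{-s}\min\{1,t/b\}^{r}.$$
The next lemma is the key step. It limits how much of the domain can lie in thin level sets that concentrate in few cubes.

**Lemma 3.3.** *Let $0<t\le1$. Let $y_1,\dots,y_B$ be points in the range of $\mathbf p$ at mutual distances at least $t$. Let $A_1,\dots,A_B$ be disjoint Borel sets with $\|\mathbf p-y_i\|\le5t$ on $A_i$. Then $B\le Ct^{-s}$, and*
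$$\sum_{i=1}^B\max_{Q\in\mathcal Q_b}|A_i\cap Q|\le C\,b^dN(t,b).$$

The main results are expressed through
$$\boxed{\ \kappa(\varepsilon,x)=\min\Big\{\Big(\frac{x}{\varepsilon^{s}}\Big)^{1/2},\ \Big(\frac{x}{\varepsilon^{s-r}}\Big)^{\alpha/(2\alpha+r)}\Big\}.\ }\tag{3}$$
We first require accuracy everywhere and calibration in mean square.

**Theorem 3.4.** *Let $C_0\rho_n\le\varepsilon\le1/2$, and tune LCal as in Section 3.4. On $\mathcal E$,*
$$\sup_z\|\hat{\mathbf p}(z)-\mathbf p(z)\|\le\varepsilon\qquad\text{and}\qquad\mathbb E[\mathrm{Cal}_2(\hat{\mathbf p})^2\mid\mathcal S_1]\le C\kappa(\varepsilon,1/n)^2.$$

Next we require calibration everywhere, as in (1).

**Theorem 3.5.** *Let $C_0\rho_n\le\varepsilon\le1/2$ and $\gamma,\delta\in(0,1)$, and tune LCal as in Section 3.4. With probability at least $1-\delta-1/n$,*
$$\sup_z\mathrm{CE}_{\hat{\mathbf p}}(z)\le C\,\kappa\Big(\varepsilon,\frac{\log(1/(\varepsilon\delta))}{\gamma n}\Big)$$
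*and, for every $\lambda\ge1$,*
$$P_Z\{\|\hat{\mathbf p}-\mathbf p\|>\lambda\varepsilon\}\le\gamma\lambda^{-(s-r)}.$$

In particular, take $\varepsilon=C_0\rho_n$, $\delta=1/n$ and any fixed $\gamma$. Then LCal is $(C_0\rho_n,\gamma)$-accurate, and
$$\sup_z\mathrm{CE}_{\hat{\mathbf p}}(z)=O\bigg(\Big(\frac{\log n}n\Big)^{\frac{\alpha+\frac12(d-\alpha(K-1))_+}{2\alpha+d}}\bigg).\tag{4}$$
If $s-r>2$, integrating the tail bound shows that the excess Brier score over all inputs is at most $\varepsilon^2(1+2\gamma/(s-r-2))$.

Finally, these rates are optimal. Put $\Gamma=\log^d(1/\varepsilon)$ if both $\alpha>1$ and $\alpha(K-1)=d$, and put $\Gamma=1$ otherwise.

**Theorem 3.6.** *There are $c,\varepsilon_0,\gamma_0>0$ with the following property. Let $\rho_n\le\varepsilon\le\varepsilon_0$, and let $\mathbf f$ be the output of any possibly randomized learner given $2n$ observations. For each event below, there is $P\in\mathcal P$ under which it has probability at most $3/5$:*

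*(a) $\mathbf f$ is $(\varepsilon,\gamma_0)$-accurate and $\mathrm{Cal}_\infty(\mathbf f)\le c\,\Gamma^{-1/2}\kappa(\varepsilon,\log(1/\varepsilon)/n)$;*

*(b) $\mathbf f$ is $(\varepsilon,\gamma_0)$-accurate and $\mathrm{Cal}_1(\mathbf f)\le c\,\Gamma^{-1/2}\kappa(\varepsilon,1/n)$;*

*(c) $\mathbf f$ is $(\varepsilon,0)$-accurate and $\mathrm{Cal}_\infty(\mathbf f)\le c\,(n\varepsilon^{d/\alpha})^{-1/2}$.*

*In each case one can take $Z$ uniform and all $g_k\ge1/2$.*

When $\Gamma=1$, part (a) matches Theorem 3.5 for fixed $\delta$ and $\gamma\le\gamma_0$, including the logarithm. Part (b) matches Theorem 3.4, since $\mathrm{Cal}_1\le\mathrm{Cal}_2$. At $\varepsilon\asymp\rho_n$, the threshold in (c) is of order $\rho_n/\sqrt{\log n}$. So the exceptional set in Theorem 3.5 is necessary for a polynomial gain over (1).

> **Algorithm 1: Overview of LCal**
>
> **Input:** $\mathcal S_1$, $\mathcal S_2$, accuracy $\varepsilon$, bandwidth $b$, threshold $\mu$.
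>
> **Training:** Fit $\tilde{\mathbf p}$ on $\mathcal S_1$. Build the bins of Section 3.2. Compute (2) for each bin from $\mathcal S_2$.
>
> **Inference:** Return $\hat{\mathbf p}_A$ for the bin $A$ containing the new embedding.

### 3.4 Implementation Techniques

**Bandwidth Selection:** Let $x=1/n$ in Theorem 3.4 and $x=\log(1/(\varepsilon\delta))/(\gamma n)$ in Theorem 3.5. Take $b=1/\lceil\kappa(\varepsilon,x)^{-1/\alpha}\rceil$.

**Threshold Selection:** Take $\mu=0$ in Theorem 3.4. In Theorem 3.5, take $\mu=c\gamma/N(\varepsilon,b)$ with a sufficiently small constant $c$.

**Cost:** Inference needs one pilot evaluation and at most $j_*+1$ nearest-centre searches. Training needs integrals over the pieces, and we make no claim that it is efficient for large $d$.

### 3.5 Comparisons with Existing Calibration Guarantees

The first term of (3) is the binning rate $\sqrt{B/n}$ with $B\asymp\varepsilon^{-s}$. When $r=0$, the exponent of our upper bound is therefore what a count of pilot bins suggests. The main new fact in that regime is that no method can do better.

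The second term is a nonparametric rate in the possibly fractional dimension $r$, with sample size $n\varepsilon^{s-r}$. Suppose that
$$\frac d\alpha<K-1<d,\qquad \varepsilon=n^{-a},\qquad \frac1{2\alpha+K-1}<a<\frac\alpha{2\alpha+d}.$$
Then this term is polynomially smaller than both the binning rate and (1). For example, let $\alpha=2$, $d=K=3$ and $\varepsilon=n^{-1/4}$. Up to logarithms, the binning bound is $n^{-1/4}$, the KCal bound is $n^{-2/7}$, and the optimal rate is $n^{-3/10}$.

## 4 Case Study: Exponents in the Settings of KCal

Lin et al. (2023) use $d=32$ by default. The table gives the exponents of $\log n/n$ for several of their tasks, where larger is better. The entries are computed from (1) and (4) and are not experimental results.

| | Bound (1) | (4), $K=4$ (PN2017) | (4), $K=6$ (IIIC) | (4), $K=10$ (CIFAR-10) | (4), $K=100$ (CIFAR-100) |
|---|---|---|---|---|---|
| $\alpha=1$ | 1/34 | 31/68 | 29/68 | 25/68 | 1/34 |
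| $\alpha=2$ | 1/18 | 5/12 | 13/36 | 1/4 | 1/18 |

With few classes, the optimal exponent is close to the parametric value $1/2$. With 100 classes, Theorem 3.6 shows that no equally accurate method can improve KCal's exponent.

## 5 Conclusion

We determined the minimax rate of full calibration at a prescribed accuracy over Hölder classes, and attained it by averaging a kernel along learned level sets. At the optimal accuracy rate, calibration is polynomially easier than estimation exactly when $\alpha(K-1)<d$.

Some limitations remain. The bounds differ by a factor $\log^{d/2}(1/\varepsilon)$ when $\alpha>1$ and $\alpha(K-1)=d$. The tuning uses $\alpha$ and $M$, the constants may grow quickly with $d$, and we do not claim optimal dependence on $\gamma$ or $\delta$.

## References

- M. Badger and K. Palmer. Space-filling surfaces: sharp Hölder continuous parameterizations from squares to cubes. arXiv:2608.21246, 2026.
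- K. Bairaktari and H. L. Nguyen. Sample-efficient multiclass calibration under $\ell_p$ error. arXiv:2509.23000, 2025.
- J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- X. Chen and W. Y. Gao. Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673, 2025.
- N. Collina, J. Lu, G. Noarov and A. Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.
- D. D'Acunto and K. Kurdyka. Bounds for gradient trajectories and geodesic diameter of real algebraic sets. *Bull. London Math. Soc.*, 2006.
- H. Federer. *Geometric Measure Theory*. Springer, 1969.
- C. Guo, G. Pleiss, Y. Sun and K. Q. Weinberger. On calibration of modern neural networks. *ICML*, 2017.
- C. Gupta, A. Podkopaev and A. Ramdas. Distribution-free binary classification: prediction sets, confidence intervals and calibration. *NeurIPS*, 2020.
- C. Gupta and A. Ramdas. Top-label calibration and multiclass-to-binary reductions. *ICLR*, 2022.
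- L. Hu, K. Tian and C. Yang. Optimal recalibration of an online predictor. arXiv:2607.19689, 2026.
- H. Jiang. Uniform convergence rates for kernel density estimation. *ICML*, 2017.
- A. Kumar, P. Liang and T. Ma. Verified uncertainty calibration. *NeurIPS*, 2019.
- X. Li and C. Yang. Recalibrating many questions with few labels: minimax rates and identification limits. arXiv:2610.18488, 2026.
- Z. Lin, S. Trivedi and J. Sun. Taking a step back with KCal: multi-class kernel-based calibration for deep neural networks. *ICLR*, 2023. arXiv:2202.07679.
- J. Lu, G. Noarov and A. Roth. Calibrated multiaccuracy: deterministic and randomized sample complexity. arXiv:2611.03305, 2026.
- W. K. Newey. Kernel estimation of partial means and a general variance estimator. *Econometric Theory*, 1994.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
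- A. Podkopaev and A. Ramdas. Distribution-free uncertainty quantification for classification under label shift. *UAI*, 2021.
- E. V. Shchepin. On surfaces, that fill the space. arXiv:2610.36766, 2026.
- C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.
- J. Vaicenavicius, D. Widmann, C. Andersson, F. Lindsten, J. Roll and T. B. Schön. Evaluating model calibration in classification. *AISTATS*, 2019.
- H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.*, 1935.
- Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*, 1983.
- Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.
- B. Zadrozny and C. Elkan. Obtaining calibrated probability estimates from decision trees and naive Bayesian classifiers. *ICML*, 2001.

# Appendix

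**Overview of Appendices:** Appendix A proves the lemmas and upper bounds of Section 3.3. Appendix B constructs the hard distributions and proves Theorem 3.6.

## A Detailed Assumptions and Proofs

### A.1 Assumptions and Definitions

Write $q=K-1$ and $\underline\alpha=\lceil\alpha\rceil-1$. For a scalar or vector function on the cube, set
$$\|F\|_\alpha=\max_{|\nu|\le\underline\alpha}\sup_z\|D^\nu F(z)\|+\max_{|\nu|=\underline\alpha}\sup_{z\ne z'}\frac{\|D^\nu F(z)-D^\nu F(z')\|}{\|z-z'\|^{\alpha-\underline\alpha}}.$$
Let $\mathbf h=(\pi_kg_k)_{k\in[K]}$. Since $\sum_k\pi_k=1$, both $\|\mathbf h\|_\alpha$ and $\|g\|_\alpha$ are at most $M$. As $\mathbf p=\mathbf h/g$ and $g\ge1/M$, the Leibniz rule gives $\|\mathbf p\|_\alpha\le C$.

**Properties of the rate.** We have $N(t,b)=\min\{t^{-s},t^{r-s}b^{-r}\}$. It is nonincreasing in $b$, and is at least $1$ when $t,b\le1$. For $\lambda\ge1$,
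$$\lambda^{-s}N(t,b)\le N(\lambda t,b)\le\lambda^{r-s}N(t,b),\qquad N(t,b/2)\le2^rN(t,b).\tag{5}$$
The map $\kappa\mapsto\kappa^2/N(\varepsilon,\kappa^{1/\alpha})=\max\{\kappa^2\varepsilon^s,\kappa^{2+r/\alpha}\varepsilon^{s-r}\}$ is increasing. Hence $\kappa(\varepsilon,x)$ is the unique solution of
$$\kappa^2=x\,N(\varepsilon,\kappa^{1/\alpha}).\tag{6}$$
For $\varepsilon\le1$, substitution gives
$$N(\varepsilon,\varepsilon^{1/\alpha})=\varepsilon^{-\min(q,d/\alpha)},\qquad\text{so}\quad\kappa(\varepsilon,x)\le\varepsilon\ \text{ whenever }x\le\varepsilon^{2+d/\alpha}.\tag{7}$$
If $\kappa=\kappa(\varepsilon,x)\le1$, the bandwidth of Section 3.4 lies in $[\kappa^{1/\alpha}/2,\kappa^{1/\alpha}]$. By (5) and (6),
$$b^{2\alpha}+xN(\varepsilon,b)\le C\kappa^2.\tag{8}$$

**Quoted results.** We use the area and coarea formulas (Federer, 1969, §3.2) and the following facts.

- **(F1)** Let $\xi_1,\dots,\xi_n$ be i.i.d. in a Hilbert space, with $\|\xi_i\|\le a$ and $\mathbb E\|\xi_i\|^2\le\sigma^2$. With probability at least $1-2e^{-\ell}$, their average is within $C(\sigma\sqrt{\ell/n}+a\ell/n)$ of its mean, where $C$ is universal (Pinelis, 1994).
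- **(F2)** Sets defined by first-order formulas in polynomial inequalities are semialgebraic. A semialgebraic set is a finite disjoint union of smooth manifolds, and injective semialgebraic maps preserve dimension (Bochnak et al., 1998, Chapter 2).
- **(F3)** Let $X\subseteq\mathbb R^{D'}\times\mathbb R^D$ be semialgebraic. There is $C_X$ such that every slice $X_a\subseteq\mathbb R^D$ of dimension at most $j$ has Hausdorff $j$-measure at most $C_X\rho^j$ in every ball of radius $\rho$ (Yomdin & Comte, 2004, Chapter 5).
- **(F4)** For integers $q\ge d\ge1$, there is a $(d/q)$-Hölder surjection $[0,1]^d\to[0,1]^q$. This is trivial for $q=d$ and classical for $d=1$. The other cases are Theorem 1 of Shchepin (2026); see also Badger & Palmer (2026). We use it only in Case 4 of Lemma B.2.

### A.2 Proof of Lemma 3.1

By scaling, $|L_{Q,\nu}|\le Cb^{-d/2}$. So $|\phi_b|\le Cb^{-d}$, and $\phi_b(z,z')=0$ unless $z,z'$ share a cube. The kernel reproduces polynomials of degree at most $\underline\alpha$ on each cube. Subtracting a Taylor polynomial therefore gives
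$$\Big\|\int\phi_b(z,z')\,(\mathbf h,g)(z')\,dz'-(\mathbf h,g)(z)\Big\|\le Cb^\alpha.\tag{9}$$
If $g'\ge1/M$ and $\mathbf h'/g'\in\Delta$, then for any $\hat{\mathbf h}$ and $\hat g$,
$$\Big\|\frac{\hat{\mathbf h}}{\max(\hat g,1/M)}-\frac{\mathbf h'}{g'}\Big\|\le M\big(\|\hat{\mathbf h}-\mathbf h'\|+|\hat g-g'|\big).\tag{10}$$
Projection onto a closed convex set containing $\mathbf h'/g'$ cannot increase this error.

Now take $b=b_0$. Each vector $L_{Q,\nu}(Z)(\mathbf e_Y,1)$ has norm at most $Cb_0^{-d/2}$ and second moment at most $2M$. There are at most $Cn$ pairs $(Q,\nu)$. Apply (F1) to each with $\ell=C\log n$, and use $\log n/(nb_0^d)\le C\rho_n^2$.

With probability at least $1-1/n$, all the empirical coefficients are then within $Cb_0^{d/2}\rho_n$ of their means. Hence the estimates of $\mathbf h$ and $g$ are uniformly within $C\rho_n$ of their means. Equations (9) and (10) finish the proof. ∎

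### A.3 Proof of Lemma 3.2

For $z'\in Q$, we have $|\phi_{b,A}(z')|\le Cb^{-d}|A\cap Q|/|A|$. Consequently
$$\sup|\phi_{b,A}|\le C/v(A),\qquad\int|\phi_{b,A}|\le C.$$
Since $g\le M$, the vector $\xi=\phi_{b,A}(Z)(\mathbf e_Y,1)$ satisfies $\|\xi\|\le C/v(A)$ and $\mathbb E\|\xi\|^2\le C/v(A)$.

Averaging (9) over $A$ shows that $\mathbb E\xi$ is within $Cb^\alpha$ of $(\mathbf h_A,g_A)=|A|^{-1}\int_A(\mathbf h,g)$. Also $\mathbf p_A=\mathbf h_A/g_A$ and $g_A\ge1/M$. The mean-square bound follows from (10).

When $\ell\le nv(A)$, the tail bound follows from (F1) and (10). Otherwise it is trivial, because $\Delta$ has diameter $\sqrt2$. ∎

### A.4 Proof of Lemma 3.3

We begin with polynomial maps. The constant below does not depend on their coefficients.

**Lemma A.1.** *Let $s<D$ be positive integers, and let $G:\mathbb R^D\to\mathbb R^s$ be a polynomial map of degree at most $k$ whose derivative has rank $s$ everywhere. Let $S$ be a Borel subset of a closed cube $R$ of side $H$. If every fibre of $G$ meets $S$ in a set of diameter at most $b$, then $|S|\le C(D,k)H^sb^{D-s}$.*

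*Proof.* Let $\mathrm{Jac}=\det(G'G'^{\top})^{1/2}>0$. For $y\in G(R)$, let $\chi(y)$ be the lexicographically least minimizer of $\mathrm{Jac}^2$ on the compact set $R\cap G^{-1}(y)$. Put $\Sigma=\chi(G(R))$.

The set $\Sigma$ is defined by one first-order formula, with $R$ and the coefficients of $G$ as parameters. Since $G$ is injective on $\Sigma$, (F2) gives $\dim\Sigma\le s$. Then (F3) gives $\mathcal H^s(\Sigma)\le CH^s$.

On each $s$-dimensional stratum of $\Sigma$, the Jacobian of the restriction of $G$ is at most $\mathrm{Jac}$. Strata of lower dimension have null images. The area formula therefore yields
$$\int_{G(R)}\frac{dy}{\mathrm{Jac}(\chi(y))}\le\mathcal H^s(\Sigma)\le CH^s.$$
The fibres of $G$ have dimension at most $D-s$ and belong to one semialgebraic family. By (F3), $\mathcal H^{D-s}(S\cap G^{-1}(y))\le Cb^{D-s}$. The coarea formula now gives
$$|S|=\int_{G(R)}\int_{S\cap G^{-1}(y)}\frac{d\mathcal H^{D-s}}{\mathrm{Jac}}\,dy\le Cb^{D-s}\int_{G(R)}\frac{dy}{\mathrm{Jac}(\chi(y))}\le CH^sb^{D-s}.\qquad∎$$

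We now prove Lemma 3.3. Let $Q_i$ maximize $|A_i\cap Q|$.

**Counting.** The map $\mathbf p$ is $\min(\alpha,1)$-Hölder, so preimages of the $y_i$ are $ct^{1/\min(\alpha,1)}$-separated. Hence $B\le Ct^{-d/\min(\alpha,1)}$. If $s=q$, a volume comparison in the affine hull of $\Delta$ gives $B\le(C/t)^s$. Since $s$ is bounded in terms of $\alpha$ and $d$, we always have $B\le Ct^{-s}$.

**Easy cases.** The sum in the lemma is at most $Bb^d$, which suffices if $r=0$ or $t\ge b$. Otherwise $\alpha>1$, $s=\min(q,d)$, and
$$b^dN(t,b)=(b^\alpha/t)^{(d-s)/(\alpha-1)}.\tag{11}$$
The sum is also at most $1$, which suffices if $s=d$ or $t\le b^\alpha$.

**Main case.** It remains to treat $\alpha>1$, $s=q<d$ and $b^\alpha<t<b$. Identify the affine hull of $\Delta$ isometrically with $\mathbb R^s$. Set
$$\eta=t/b,\qquad H=\eta^{1/(\alpha-1)}\in(b,1).$$
Cover $[0,1]^d$ by at most $(2/H)^d$ subcubes of side at most $H$, and fix one of them, $R$. On $R$, write $\mathbf p=T+E$, where $T$ is the Taylor polynomial of degree $\underline\alpha$ at the centre. Then $\|E\|\le C\eta H$, and $E$ is $C\eta$-Lipschitz.

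We absorb the remainder into $s$ extra variables. Define $G(z,w)=T(z)+\eta w$ on $\mathbb R^{d+s}$. This is a polynomial map whose derivative has rank $s$ everywhere. Let
$$S_i=\{(z,w):z\in A_i\cap Q_i\cap R,\ \|G(z,w)-y_i\|<t/2\},\qquad S=\bigcup_iS_i.$$
Each nonempty $w$-section of $S_i$ is a ball of radius $b/2$, so
$$|S|=c\,b^s\sum_i|A_i\cap Q_i\cap R|.$$
On $S_i$ we have $\|w-E(z)/\eta\|\le6t/\eta=6b$. The map $E/\eta$ is $C$-Lipschitz and bounded by $CH$. Thus each $S_i$ has diameter at most $Cb$, and $S$ lies in a cube of side $CH$.

The open balls of radius $t/2$ around the $y_i$ are disjoint, so each fibre of $G$ meets at most one $S_i$. Lemma A.1 gives $|S|\le CH^sb^d$. Dividing by $cb^s$ and summing over $R$,
$$\sum_i|A_i\cap Q_i|\le C(b/H)^{d-s}=C(b^\alpha/t)^{(d-s)/(\alpha-1)}.$$
By (11), this is the claim. ∎

### A.5 Proof of Theorem 3.4

Condition on $\mathcal S_1$ and suppose that $\mathcal E$ holds. The bins are then fixed, and the pilot error is at most $t_0$. We first record three facts valid for every $\mu$.

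Write the level-$j$ centres as $\tilde{\mathbf p}(z^{(i)})$, and put $y_i=\mathbf p(z^{(i)})$. The $y_i$ are $t_j$-separated. On the $i$-th piece, $\mathbf p$ is within $4t_j$ of the centre and within $5t_j$ of $y_i$. Therefore:

1. Lemma 3.3 applies to the level-$j$ pieces with $t=t_j\le1/4$.
2. By convexity, $\mathbf p_A\in\mathcal T_A$ for every bin of positive volume, so Lemma 3.2 applies.
3. On a bin accepted at level $j$, $\|\hat{\mathbf p}-\mathbf p\|\le8t_j=2^j\varepsilon$.

With $\mu=0$, all pieces are accepted at level $0$, which proves the accuracy claim. Since $\hat{\mathbf p}$ is constant on bins, Jensen's inequality gives
$$\mathrm{Cal}_2(\hat{\mathbf p})^2\le\sum_{|A|>0}P_Z(A)\,\|\hat{\mathbf p}_A-\mathbf p_A\|^2.$$
Using $P_Z(A)\le M|A|$, Lemmas 3.2 and 3.3, and (5), the expectation of the right side is at most
$$Cb^{2\alpha}+\frac C{nb^d}\sum_A\max_Q|A\cap Q|\le C\Big(b^{2\alpha}+\frac{N(\varepsilon,b)}n\Big).$$
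By (7), $\kappa(\varepsilon,1/n)\le\varepsilon<1$, so (8) completes the proof. ∎

### A.6 Proof of Theorem 3.5

Condition as in Appendix A.5.

**Accuracy.** A rejected piece satisfies $|A|\le\mu b^{-d}\max_Q|A\cap Q|$. Lemma 3.3 therefore gives $|U_{j+1}|\le C\mu N(t_j,b)$.

Fix $\lambda\ge1$. We may assume $\lambda\varepsilon<\sqrt2$, so that $j=\lfloor\log_2\lambda\rfloor\le j_*$. By fact 3 above, the error exceeds $\lambda\varepsilon$ only on $V\cup U_{j+1}$. Since $|V|=\mu$ and $N(t_j,b)\ge1$, (5) gives
$$P_Z(V\cup U_{j+1})\le C\mu N(t_j,b)\le C\mu\,\lambda^{r-s}N(\varepsilon,b).$$
This is at most $\gamma\lambda^{r-s}$ when the constant in $\mu$ is small enough.

**Calibration.** Every bin has $v(A)\ge\mu>0$. For the last bin, this holds because it contains $V$. In particular, every bin has positive probability. There are at most $1+C\sum_jt_j^{-s}\le C\varepsilon^{-s}$ bins.

Apply Lemma 3.2 with $\ell=C\log(1/(\varepsilon\delta))$ and take a union bound. With probability at least $1-\delta$,
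$$\max_A\|\hat{\mathbf p}_A-\mathbf p_A\|^2\le C\Big(b^{2\alpha}+\frac\ell{n\mu}\Big)\le C\big(b^{2\alpha}+xN(\varepsilon,b)\big).$$
The conditional label distribution given a prediction is a convex combination of the $\mathbf p_A$ over the bins making that prediction. So the same bound holds for $\sup_z\mathrm{CE}_{\hat{\mathbf p}}(z)^2$. If $\kappa(\varepsilon,x)\le1$, apply (8). Otherwise the calibration claim is trivial. ∎

## B Lower Bounds

We use the following observation about smooth bumps.

**(G)** Suppose that $0<w_i\le1$ and $\sup\|D^\nu f_i\|\le Cw_i^{\alpha-|\nu|}$ for all $|\nu|\le\lceil\alpha\rceil$. Then $\|f_i\|_\alpha\le C'$, as one sees by treating distances below and above $w_i$ separately. If the supports are disjoint, then also $\|\sum_if_i\|_\alpha\le C'$, because any two points involve at most two summands.

### B.1 A Smooth Map with Many Separated Plateaus

**Lemma B.1.** *Let $u,J\ge1$ be integers and $H=2^{-uJ}$. There are $H^{-d}$ disjoint congruent closed cubes, called leaves, with side in $[H/2,H]$, and a map $W:[0,1]^d\to\mathbb R^u$ with $\|W\|_\alpha\le C$ that is constant on each leaf. Its values on distinct leaves are at least $\tau$ apart, where*
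$$\tau=\begin{cases}cH^{d/u}&\text{if }\alpha u<d,\\ (H/(2J))^\alpha&\text{if }\alpha u=d,\\ cH^\alpha&\text{if }\alpha u>d.\end{cases}$$
*Here the constants may also depend on $u$.*

*Proof.* Put
$$\beta=\frac d\alpha-u,\qquad\omega_j=\frac{2^{-\beta j}}{2\sum_{i=1}^J2^{-\beta i}},\qquad w_j=\omega_j2^{-uj}.$$
Then $\sum_j\omega_j=1/2$ and $w_j^\alpha=2^{d(J-j)}w_J^\alpha$.

Start from the unit cube. At step $j=1,\dots,J$, split each current cube into $2^{ud}$ equal subcubes, and shrink each about its centre by the factor $1-\omega_j$. The level-$j$ cubes have side in $[2^{-uj}/2,2^{-uj}]$. The leaves are the level-$J$ cubes.

Label the children of each cube bijectively by vectors $\mathbf a(R)\in\{0,\dots,2^d-1\}^u$. For a level-$j$ cube $R$, choose a smooth cutoff $\chi_R$ equal to $1$ on $R$ and supported in the interior of the unshrunk subcube. The margin is at least $w_j/4$, so we can arrange $|D^\nu\chi_R|\le Cw_j^{-|\nu|}$. Define
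$$W=\sum_{j=1}^Jw_j^\alpha\sum_{R\text{ of level }j}\mathbf a(R)\chi_R.$$

The $w_j$ decrease geometrically, so $W$ is bounded by a constant. The gradients of all the $\chi_R$ have disjoint supports. For $\alpha\ge1$, the argument of (G), applied to the derivatives, gives $\|W\|_\alpha\le C$. For $\alpha<1$, summing two geometric series gives
$$\|W(z)-W(z')\|\le C\sum_j\min\{w_j^\alpha,\ w_j^{\alpha-1}\|z-z'\|\}\le C\|z-z'\|^\alpha.$$

On a leaf whose successive labels are $\mathbf a_1,\dots,\mathbf a_J$, we have $W=w_J^\alpha\sum_j2^{d(J-j)}\mathbf a_j$. Distinct leaves give distinct integer vectors in this sum. So the separation is at least $w_J^\alpha=(\omega_JH)^\alpha$. Evaluating $\omega_J$ for $\beta>0$, $\beta=0$ and $\beta<0$ gives the three cases. ∎

### B.2 The Baseline

**Lemma B.2.** *Let $0<\kappa\le\varepsilon$, with $\varepsilon$ below a small constant. There are an integer $1\le u\le\min(q,C)$, a map $F:[0,1]^d\to\mathbb R^u$ with $\|F\|_\alpha\le C$, and disjoint closed boxes $D_1,\dots,D_B$, translates of one another, such that:*

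1. *their total volume is at least $c$, and all their sides are at least $c\kappa^{1/\alpha}$;*
2. *the sets $F(D_i)$ are at mutual distances at least $c\varepsilon$;*
3. *$B\ge cN(\varepsilon,\kappa^{1/\alpha})/\Gamma$.*

*Proof.* In Cases 1–4 we have $r=0$, so $N=\varepsilon^{-s}$. In Cases 1–3 we take $F=W$ and let the boxes be the leaves.

*Case 1: $\alpha q<d$.* Take $u=q=s$ and the largest $J$ with $H^{d/q}\ge\varepsilon$. Then $B\asymp\varepsilon^{-q}$, $\tau\ge c\varepsilon$ and $H\ge\varepsilon^{1/\alpha}$.

*Case 2: $\alpha q>d$ and $\alpha\le1$.* Take $u=\lfloor d/\alpha\rfloor+1$ and the largest $J$ with $H^\alpha\ge\varepsilon$. Then $B\asymp\varepsilon^{-d/\alpha}=\varepsilon^{-s}$ and $\tau\ge c\varepsilon$.

*Case 3: $\alpha q=d$ and $\alpha>1$.* Take $u=q=s$ and the largest $J$ with $\tau\ge\varepsilon$. Then $\varepsilon^{1/\alpha}\le H\le C\varepsilon^{1/\alpha}\log(1/\varepsilon)$, so $B\ge c\varepsilon^{-q}/\Gamma$.

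*Case 4: $\alpha q=d$ and $\alpha\le1$.* Take $u=q=s$, and let $F$ be the surjection in (F4). Split the domain into congruent cubes of side $\asymp\varepsilon^{1/\alpha}$, small enough that their images have diameter at most $\varepsilon/3$. For each point of $\varepsilon\mathbb Z^q\cap[0,1]^q$, select one cube containing a preimage. This gives $B\ge\varepsilon^{-q}$ cubes with $\varepsilon/3$-separated images and total volume at least $c$.

*Case 5: $\alpha q>d$ and $\alpha>1$.* Take $u=s=\min(q,d)$, so that $\alpha u>d$. Put
$$w=\max(\varepsilon,\kappa^{1/\alpha}),\qquad H_0=(\varepsilon/w)^{1/(\alpha-1)}.$$
Since $w^\alpha\le\varepsilon\le w$, we have $w\le H_0\le1$. Choose $J\ge1$ with $H\in[2^{-u}H_0,H_0]$.

On each leaf $R$, with centre $z_R$, add to $W$ the function
$$c'H^{\alpha-1}\zeta_R(z)\,(z-z_R)_{1:s}.$$
Here $\zeta_R$ is a smooth cutoff at scale $H$, supported in $R$ and equal to $1$ on the concentric cube of half the side. Choose $c'$ so that the added function has norm at most $\tau/3$ everywhere. By (G), the resulting map $F$ has $\|F\|_\alpha\le C$.

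In each concentric cube, cut each of the first $s$ coordinate intervals into $2\lceil H_0/w\rceil$ equal parts, and keep alternate parts. The resulting boxes have all sides at least $cw$ and total volume at least $c$.

Images of boxes in the same leaf are at least $cH^{\alpha-1}w\ge c\varepsilon$ apart. For different leaves, the distance is at least $\tau/3\ge cH^\alpha\ge c\varepsilon$. Finally, since $s-r=(d-s)/(\alpha-1)$,
$$B\asymp H_0^{s-d}w^{-s}=(w/\varepsilon)^{s-r}w^{-s}=\varepsilon^{-s}(\varepsilon/w)^r=N(\varepsilon,\kappa^{1/\alpha}).\qquad∎$$

### B.3 Proof of Theorem 3.6 (a) and (b)

Let $\ell=\log(1/\varepsilon)$ for (a) and $\ell=1$ for (b), and put $\kappa=\kappa(\varepsilon,\ell/n)$. Since $\varepsilon\ge\rho_n\ge1/n$, we have $\ell/n\le\log n/n\le\varepsilon^{2+d/\alpha}$. So $\kappa\le\varepsilon$ by (7).

**The hard family.** Apply Lemma B.2 with $C_1\varepsilon$ in place of $\varepsilon$. Let $\psi_i$ be translates of a smooth $[0,1]$-valued bump, supported in $D_i$ and equal to $1$ on the concentric box of half the sides. Put $a=\int\psi_i$, so that $Ba\ge c_3$ for a constant $c_3>0$. Let $\theta=c_2\kappa/\sqrt\Gamma\le\varepsilon$.

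For $\sigma\in\{\pm1\}^B$, let $Z$ be uniform and set
$$\mathbf p^\sigma_{1:u}=\frac1{2u}\mathbf 1+c_1F+\theta\sum_i\sigma_i\psi_i\,\mathbf e_1.$$
Share the remaining probability equally among the other $K-u$ classes. Write $\mathbf p^0$ for the same function without the bumps.

By (G), $\|\theta\sum_i\sigma_i\psi_i\|_\alpha\le Cc_2$. For small $c_1$ and $c_2$, every $g_k=p_k^\sigma/\int p_k^\sigma$ satisfies $\|g_k-1\|_\alpha\le1/2$. So these laws belong to $\mathcal P$. Fix $c_1$, and then choose $C_1$ so that the sets $\mathbf p^0_{1:u}(D_i)$ are more than $4\varepsilon$ apart.

By Lemma B.2 and (5)–(7), for small $\varepsilon_0$,
$$\nu:=n\theta^2/B\le Cc_2^2\,\ell,\qquad\log B\ge c\log(1/\varepsilon).\tag{12}$$

**Reading signs from a classifier.** Given $\mathbf f$, define the disjoint sets
$$E_i=\{z:\mathrm{dist}(\mathbf f_{1:u}(z),\ \mathbf p^0_{1:u}(D_i))\le2\varepsilon\}$$
and the numbers
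$$T_i=\int_{E_i}(f_1-p_1^0),\qquad\xi_i=|D_i\setminus E_i|+\sum_{j\ne i}|E_i\cap D_j|.$$
Guess $\hat\sigma_i=\mathrm{sign}(T_i)$, with $\mathrm{sign}(0)=1$. Call $i$ *readable* if $\xi_i\le a/2$ and $|E_i|\le4/B$. Both the guesses and readability are determined by $\mathbf f$ alone.

Set $\gamma_0=c_3/16$. If $\mathbf f$ is $(\varepsilon,\gamma_0)$-accurate for $\mathbf p^\sigma$, then $\sum_i|D_i\setminus E_i|\le\gamma_0$. As the $E_i$ are disjoint, it follows that $\sum_i\xi_i\le2\gamma_0$. Each of the two conditions therefore fails for at most $B/4$ indices, so at least $B/2$ indices are readable.

Because $E_i$ is a preimage under $\mathbf f$, we have $|\int_{E_i}(f_1-p_1^\sigma)|\le\int_{E_i}\mathrm{CE}_{\mathbf f}$. Expanding $p_1^\sigma-p_1^0$ gives
$$|T_i-\theta\sigma_ia|\le\int_{E_i}\mathrm{CE}_{\mathbf f}+\theta\xi_i.$$
A wrong guess at a readable index thus forces $\int_{E_i}\mathrm{CE}_{\mathbf f}\ge\theta a/2$. If $n_{\rm err}$ counts these wrong guesses, then
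$$\mathrm{Cal}_\infty(\mathbf f)\ge\frac{c_3\theta}8\,\mathbb 1\{n_{\rm err}\ge1\},\qquad\mathrm{Cal}_1(\mathbf f)\ge\frac{c_3\theta}2\cdot\frac{n_{\rm err}}B.\tag{13}$$

**Wrong guesses are unavoidable.** Draw $\sigma$ uniformly. The likelihood factors over the boxes. So, given the sample and the learner's random seed, the signs are independent. Let $\Lambda_i$ be the posterior log-odds of $\sigma_i$.

Given $\sigma$, $\Lambda_i$ is a sum of $2n$ i.i.d. log-likelihood ratios. Flipping $\sigma_i$ multiplies each label probability by $1+O(\theta)$ on $D_i$, changes nothing elsewhere, and $|D_i|\le1/B$. Each summand therefore has second moment at most $C\theta^2/B$. Up to sign, its mean is a Kullback–Leibler divergence. This is at most the $\chi^2$ divergence, and hence at most $C\theta^2/B$. Thus $\mathbb E|\Lambda_i|\le C(\nu+\sqrt\nu)$.

Let $L=C'(\nu+\sqrt\nu)$ with $C'$ large. By Markov's inequality, with probability at least $9/10$, at most $B/4$ indices have $|\Lambda_i|>L$. Condition on a sample and seed for which this holds and at least $B/2$ indices are readable. Then at least $B/4$ readable guesses are independently wrong, each with probability at least $e^{-L}/2$.

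For (a), use (12) to choose $c_2$ so that $L\le\frac12\log B$. The conditional probability that $n_{\rm err}=0$ is then at most $e^{-\sqrt B/8}$.

For (b), choose $c_2$ so that $L\le1$. Then $n_{\rm err}$ stochastically dominates a binomial variable with mean at least $B/(8e)$. By Chebyshev's inequality, the conditional probability that $n_{\rm err}<B/50$ is at most $C/B$.

Both probabilities are at most $1/10$ when $\varepsilon_0$ is small. By (13), for small enough $c$, the event in the theorem has probability at most $1/5$ on average over $\sigma$. So it has probability at most $1/5$ for some $\sigma$. ∎

### B.4 Proof of Theorem 3.6 (c)

Let $D$ be a central cube of side $C_1\varepsilon^{1/\alpha}$. Take smooth $[0,1]$-valued bumps $\zeta$ and $\psi$ at this scale. The bump $\zeta$ is supported in $D$ and equals $1$ on the concentric cube of half the side. The bump $\psi$ equals $1$ on $D$ and is supported in the concentric cube of twice the side.

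Let $Z$ be uniform, put $\theta=c_2(n\varepsilon^{d/\alpha})^{-1/2}\le\varepsilon$, and set
$$p_1^0=\tfrac12+5\varepsilon\zeta,\qquad p_1^\pm=p_1^0\pm\theta\psi.$$
Share the remaining probability equally among the other classes. For $C_1$ large and $\varepsilon_0$ small, (G) shows that both laws lie in $\mathcal P$, with all $g_k\ge1/2$.

The Kullback–Leibler divergence between the two sample distributions is at most $Cn\theta^2\varepsilon^{d/\alpha}=Cc_2^2$. By Pinsker's inequality, their total variation distance is at most $1/5$ for small $c_2$. Every test therefore succeeds with probability at most $3/5$ under one of them.

Suppose that $\mathbf f$ is $(\varepsilon,0)$-accurate under either law. Then $E=\{f_1>\frac12+2\varepsilon\}$ has positive volume and lies in $D$ up to a null set. Since $\psi=1$ on $D$,
$$\Big|\frac1{|E|}\int_E(f_1-p_1^0)\mp\theta\Big|\le\mathrm{Cal}_\infty(\mathbf f).$$
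If also $\mathrm{Cal}_\infty(\mathbf f)\le\theta/2$, the sign of this average identifies the law. So under one of the two laws, the event in (c), with $c=c_2/2$, has probability at most $3/5$. ∎
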